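# Turing patterns in global games with Poisson observations: When weak inhibition destroys equilibrium selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical global game with strategic complementarities, all equilibria approach one threshold rule as the private signals become precise. We ask whether this limit uniqueness survives when some agents inhibit others. We study binary-action games with Poisson observations, starting from a potential game whose potential maximizer passes directly from full activation to no activation. For linear payoffs with symmetric interactions, we prove that limit uniqueness holds for all sensing rates if and only if no interaction is inhibitory. For a population of activators facing sufficiently weak inhibitors, it holds when the inhibitors sense at the higher rate and fails when they sense at the lower rate, in analogy with Turing's condition for pattern formation. In the second case there are equilibria that alternate between the two actions at the scale of the noise. They do so on an interval of states that does not shrink with the noise, and we find the exact exponent of its width. The same results hold for Gaussian observations.

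## I. Introduction

Global games are used because they predict how a coordination problem is resolved. Carlsson and van Damme [1] showed that small private noise selects one equilibrium of a $2\times2$ game. Frankel, Morris and Pauzner [2] extended this *limit uniqueness* to games with strategic complementarities and a scalar state; see [3] for a survey. Motivated by bacterial quorum sensing, Vasconcelos [4] replaced additive noise by Poisson molecule counts and studied threshold equilibria. Vasconcelos and Touri [5] continued this work for Gamma priors. Neither paper treats the limit of precise signals. Among the problems left open in [4] are more general payoffs and a second type of agent that inhibits the first.

Inhibition removes the complementarity on which [2] rests, and the results available without it are partial. Goldstein and Pauzner [6] obtain uniqueness in a bank run with uniform noise. Under a single crossing condition, Morris and Shin [3] obtain a unique threshold equilibrium and leave non-monotone equilibria open. Selection has been proved in games with substitutes under $p$-dominance [7] and under asymmetry between the players [8]. In the other direction, Karp, Lee and Mason [9] find non-monotone equilibria when congestion is strong, and Lukyanov and Yosifov [10] find three threshold equilibria in a game with a hidden defender. Limit uniqueness can also fail when the state is multidimensional [11], [12].

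Our goal is to determine whether limit uniqueness tolerates even a little inhibition. We assume throughout a *collective switch*: the underlying potential game passes directly from full activation to none, as the game in [4] does. We prove three results.

1. In a binary-action potential game, limit uniqueness fails if the two worst-informed agents are substitutes both when all others are active and when none is (Theorem 1). This can happen with identical agents whose payoffs satisfy single crossing.
2. For linear payoffs with symmetric interactions, complementarity is necessary and sufficient for limit uniqueness at all sensing rates (Theorem 2). Within this class, this is a converse to the theorem of [2].
3. For linear payoffs with inhibition of small strength $\varepsilon$, the noisiest link decides the outcome (Theorem 3). Suppose that activators sense at rate $\lambda_A$ and inhibitors at rate $\lambda_I$. Limit uniqueness holds if $\lambda_I>\lambda_A$. If $\lambda_I<\lambda_A$, it fails on an interval of states of width $\varepsilon^{(\lambda_A+\lambda_I)/(\lambda_A-\lambda_I)+o(1)}$.

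The mechanism is short-range activation with long-range inhibition, as in Turing's theory of morphogenesis [13] and Amari's neural fields [14]. Here the signal plays the role of space, and its variance that of diffusivity. We construct equilibria by constrained minimization over profiles with many transitions, an idea from the calculus of variations [15], [16]. We pay a reward for each transition, so that only local comparisons are needed although the number of transitions diverges. The uniqueness proof adds up the agents' indifference conditions, in the spirit of [2] and [17].

## II. System Model

There are $N$ agents. Agent $i$ either activates ($a_i=1$) or does not ($a_i=0$), and earns $a_iu_i(a_{-i},\theta)$. We call $u_i$ its *gain*. Every function of the actions is extended to $[0,1]^N$ so as to be affine in each coordinate.

The fundamental $\Theta$ has a density $f$ on $(0,\infty)$ that is positive, bounded and locally Lipschitz. It need not be integrable, so the uniform prior of [4] is allowed. Given $\Theta$, the agents observe independent Poisson counts

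$$Y_i\sim\mathcal P(n\lambda_i\Theta).$$

The rates $\lambda_i>0$ are fixed and $n\to\infty$. We call $Y_i/(n\lambda_i)$ the *estimate* of agent $i$. The *range* of a pair $i\ne j$ is

$$\sigma_{ij}=\sqrt{1/\lambda_i+1/\lambda_j}.$$

A policy assigns an activation probability to each count. In a Bayesian Nash equilibrium (BNE), this probability is $1$ where the conditional expected gain is positive and $0$ where it is negative. A BNE exists by the Kakutani–Fan–Glicksberg theorem.

### A. Payoffs

**Model A (potential games).** Here $N\ge2$ and $u_i=\partial\Phi/\partial a_i$ for a potential $\Phi(a,\theta)$ [18] with $\Phi(\mathbf 0,\theta)=0$. The derivatives $\partial u_i/\partial\theta$ lie between two negative constants. We assume a *collective switch* at some $\theta^\star>0$:

$$\Phi(\mathbf 1,\theta^\star)=0>\Phi(a,\theta^\star),\qquad a\in\{0,1\}^N\setminus\{\mathbf 0,\mathbf 1\}.\tag{1}$$

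The game is *linear* if

$$u_i=b_i+\sum_jJ_{ij}a_j-\theta,\tag{2}$$

where $b_i>0$ and $J$ is symmetric with zero diagonal.

For example, $b_i=b$ and $J_{ij}=1$ for $i\neq j$ give (1) with $\theta^\star=b+(N-1)/2$. This is the game of [4] with a stand-alone benefit $b$. Without that benefit, never activating would always be a BNE.

**Model B (weak inhibition).** The agents are split into activators $\mathcal A$, with $|\mathcal A|\ge2$, and a possibly empty set $\mathcal I$ of inhibitors. Activators have the gain (2) with

$$J=P-\varepsilon Q.$$

The matrices $P$ and $Q\ne0$ are symmetric and nonnegative, with zero diagonals and disjoint supports. The matrix $P$ vanishes outside $\mathcal A\times\mathcal A$, and $Q$ vanishes on $\mathcal I\times\mathcal I$. An inhibitor $j$ wants to act when enough activators do:

$$u_j=\frac1{d_j}\sum_iQ_{ij}a_i-q_j,\qquad d_j=\sum_iQ_{ij}>0,\quad 0<q_j<1.$$

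We assume that at $\varepsilon=0$ the game among the activators has a collective switch.

With inhibitors this is not a potential game. However, the function

$$\Phi(a,\theta)=\tfrac12\sum_{i,j}J_{ij}a_ia_j+\sum_{i\in\mathcal A}(b_i-\theta)a_i+\varepsilon\sum_{j\in\mathcal I}d_jq_ja_j$$

satisfies $\partial\Phi/\partial a_i=\kappa_iu_i$, where $\kappa_i=1$ on $\mathcal A$ and $\kappa_j=-\varepsilon d_j$ on $\mathcal I$. Define $\theta^\star=\theta^\star(\varepsilon)$ by $\Phi(\mathbf 1,\theta^\star)=0$. The ranges of activation and inhibition are

$$s=\max\{\sigma_{ij}:P_{ij}>0\},\qquad r=\max\{\sigma_{ij}:Q_{ij}>0\}.$$

In Model A we call every agent an activator and set $\kappa_i=1$.

### B. Selection and patterns

**Definition 1 (Limit uniqueness).** A strategy profile is *$\eta$-close* if every agent surely activates at all estimates at most $\theta^\star-\eta$, and surely does not at all estimates at least $\theta^\star+\eta$. Let $\omega$ be the infimum of those $\eta$ such that, for all large $n$, every BNE is $\eta$-close. *Limit uniqueness* means $\omega=0$.

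This definition allows several equilibria with nearby integer thresholds, such as those found numerically in [4].

**Definition 2 (Turing patterns).** A sequence of profiles indexed by $n$ is *striped* on an interval $I$ if the following holds for some $M$ and all large $n$. Every subinterval of $I$ of length $M/\sqrt n$ contains two intervals of length $1/(M\sqrt n)$, such that all agents activate at estimates in the first and none does at estimates in the second.

The game has *Turing patterns* if, for every small $\eta>0$, there are $\eta'>0$ and a sequence of $\eta$-close BNE, defined for all large $n$, that is striped on $[\theta^\star-\eta',\theta^\star+\eta']$.

**Remark 1.** Turing patterns give $\omega\ge\eta'>0$. Repeating the definition with an $\eta$ smaller than the previous $\eta'$ gives infinitely many different limit outcomes. Coordination also breaks down. By the central limit theorem, at each state inside the striped interval, all $2^N$ action profiles have probability bounded away from zero as $n\to\infty$.

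Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the payoffs, the rates and the prior. In Model B we always take $\varepsilon$ small, and the constants do not depend on it.

## III. Best Responses in the High-Count Regime

Let $\zeta_i$ be independent uniform variables on $[0,1)$, and put

$$Z_i=2\sqrt{(Y_i+\zeta_i)/\lambda_i},\qquad \vartheta(z)=\frac{z^2}{4n}.$$

Then $\vartheta(Z_i)$ is the estimate up to $O(1/n)$. A unit of $z$ near the state $\theta$ corresponds to about $\sqrt{\theta/n}$ in estimates.

From now on a *profile* is a measurable map $a:\mathbb R\to[0,1]^N$, under which agent $i$ activates with probability $a_i(Z_i)$. Since $\zeta_i$ is only a private randomization, this does not change the game. The expected gain $\Delta_i^n(z;a)$ of agent $i$ given $Z_i=z$ depends on $z$ only through the count.

Let $g_i$ and $g_{ij}$ be the centered Gaussian densities of variances $1/\lambda_i$ and $\sigma_{ij}^2$. The *limit game at $\theta$* has expected gains

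$$\Delta_i^\theta(\cdot\,;a)=g_i*u_i(A(\cdot),\theta),\qquad A_j=g_j*a_j.$$

Put $\rho(\theta)=\sqrt\theta f(\theta)$, and rescale $f$ so that $\rho(\theta^\star)=1$. Let $m_i^n$ be $\sqrt n$ times the marginal density of $Z_i$.

**Lemma 1.** *The following hold as $n\to\infty$, uniformly over profiles and over $z>0$ with $\theta=\vartheta(z)$ in a compact subset of $(0,\infty)$. Given $Z_i=z$, the variables $Z_j-z$ are tight and $\Theta-\theta\to0$ in $L^1$. Moreover,*

$$\Delta_i^n(z;a)=\Delta_i^\theta(z;a)+o(1),\qquad m_i^n(z)=\rho(\theta)+o(1).$$

*In addition, for every $n$, the conditional law of $(\Theta,Z_{-i})$ given $Z_i=z$ is stochastically increasing in $z$.*

*Proof:* See Appendix A. ∎

We call $p\in\{0,1\}$ a *phase*, and identify it with the action profile $p\mathbf 1$.

**Lemma 2.** *There are constants $\delta\in(0,1/4)$, $R\ge1$ and $\eta_0\in(0,\theta^\star/2)$ with the following property. Let $|\theta-\theta^\star|\le2\eta_0$. Suppose that on $[z-R,z+R]$ either $a_i=p$ for all activators, or $|A_i-p|\le\delta$ for all activators. Then, whatever the inhibitors do, every agent $j$ has*

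$$(2p-1)\Delta_j^\theta(z;a)\ge\delta.$$

*Proof:* By (1) and $0<q_j<1$, we have $(2p-1)u_j(p\mathbf 1,\theta^\star)\ge c$ for all $j$. Under either hypothesis, $\Delta_j^\theta(z;a)$ differs from $u_j(p\mathbf 1,\theta^\star)$ by at most $C(\delta+e^{-cR^2}+\eta_0)$, plus $C\varepsilon$ for the inhibitors' actions in Model B. ∎

A profile is *settled* if it equals a phase near each of $\pm\infty$. Its *loss* is

$$\mathcal E(a)=-\int_{\mathbb R}\Phi(A(t),\theta^\star)\,dt.$$

For profiles that vanish at large $z$, the corresponding quantity in the Poisson game is

$$\mathcal E_n(a)=-\sqrt n\int_0^\infty\Phi\big((\mathbf E[a_i(Z_i)\mid\Theta=\theta])_i,\theta\big)f(\theta)\,d\theta.$$

It is weak-* continuous on the profiles that vanish beyond a fixed point. Since $\Phi$ is affine in $a_i$,

$$\mathcal E_n(a_i',a_{-i})-\mathcal E_n(a)=-\kappa_i\int m_i^n\,(a_i'-a_i)\,\Delta_i^n(\cdot\,;a).\tag{3}$$

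Thus activators minimize the loss and inhibitors maximize it. Let $\bar{\mathcal E}$ and $\bar{\mathcal E}_n$ denote the losses maximized over the inhibitors' policies. They are functions of the activators' policies alone. The inhibitors do not interact, so each maximum is attained when all of them best respond.

A *$D$-wall* is a profile of the activators that equals one phase on $(-\infty,-D)$ and the other on $(D,\infty)$. Let $\tau_D$ be the infimum of $\bar{\mathcal E}$ over $D$-walls. By reflection, it is the same for both orientations. The next lemma says that nearly optimal walls are thin.

**Lemma 3.** *We have $0\le\tau_D\le C$. There are constants $\beta,D_0>0$, independent of $D$, with the following property. Every $D$-wall with $\bar{\mathcal E}\le\tau_D+\beta$ has a point $\hat x\in[-D,D]$ such that each $A_i$, $i\in\mathcal A$, is within $\delta$ of the left phase on $(-\infty,\hat x-D_0]$ and within $\delta$ of the right phase on $[\hat x+D_0,\infty)$.*

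*Proof:* See Appendix B. ∎

We now fix $D=D_0+2R+1$, $\tau=\tau_D$ and $\ell_0=2(D+R+1)$.

## IV. Existence of Striped Equilibria

In this section we assume one of the following.

- **(A)** The game is in Model A, and every pair $i\ne j$ of maximal range satisfies $\partial^2\Phi/\partial a_i\partial a_j<0$ at both $(\mathbf 0,\theta^\star)$ and $(\mathbf 1,\theta^\star)$. In this case put $r=\max_{i\ne j}\sigma_{ij}$ and $\varepsilon=1$.
- **(B)** The game is in Model B, $r>s$, and $\varepsilon>0$ is small.

Let $L\ge2\ell_0$. A *train* is a profile of the activators together with centers $x_1<\dots<x_K$, at least $L$ apart. Outside the *free zones* $[x_k-D,x_k+D]$ the profile equals a phase, which changes exactly once across each zone.

A *gap* is an interval between consecutive centers, or one of the two outer half-lines. The $k$-th wall is obtained by extending the two phases adjacent to $x_k$ to infinity. A *completion* adds inhibitor policies that equal the local phase at distances greater than $D+R$ from the centers.

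### A. Walls repel each other

*Cutting* a completed train $a$ in a bounded gap of phase $p$ produces two completed trains. The first, $a'$, equals $a$ to the left of the midpoint of the gap and $p$ to its right. The second, $a''$, equals $p$ to the left and $a$ to the right.

**Lemma 4.** *There are functions*

$$V(\ell)=c\,\varepsilon\,e^{-(\ell+\ell_0)^2/2r^2},\qquad W(\ell)=C\varepsilon\,e^{-(\ell-\ell_0)^2/2r^2}$$

*such that, if $L$ is large enough, every cut in a gap of length $\ell$ satisfies*

$$V(\ell)\le\mathcal E(a)-\mathcal E(a')-\mathcal E(a'')\le W(\ell).\tag{4}$$

*In case (B) one can take*

$$L^2=(2+o(1))\frac{\log(1/\varepsilon)}{s^{-2}-r^{-2}}\qquad(\varepsilon\to0).\tag{5}$$

*Proof:* Put $U_i'=|A_i'-p|$ and $U_i''=|A_i''-p|$, so that $A-p=(1-2p)(U'+U'')$. Let $\Phi_{ij}$ be the second derivatives of $\Phi$ at $(p\mathbf 1,\theta^\star)$. Expanding around this point, the middle term of (4) equals

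$$-\sum_{i\ne j}\Phi_{ij}\int U_i'U_j''+O\Big(\sum_{i,j,k\text{ distinct}}\int U_i'U_j''(U_k'+U_k'')\Big).$$

In case (B), $\Phi_{ij}=J_{ij}$ and the remainder is absent. We have

$$\int U_i'U_j''=\iint|a_i'(z)-p|\;g_{ij}(z-y)\;|a_j''(y)-p|\,dz\,dy.$$

The supports of the two outer factors are at least $\ell-\ell_0$ apart. Each factor equals $1$ on a unit interval just behind the nearest wall, and points of these two intervals are at most $\ell+\ell_0$ apart. Hence

$$c\,e^{-(\ell+\ell_0)^2/2\sigma_{ij}^2}\le\int U_i'U_j''\le Ce^{-(\ell-\ell_0)^2/2\sigma_{ij}^2}.$$

At distance $t$ to the right of the support of $a'-p$ we have $U_i'\le e^{-\lambda_it^2/2}$, and the mirror bound holds for $U''$. So $\int U_i'U_k'U_j''$ obeys the same upper bound with $\sigma_{ij}^2$ replaced by $1/(\lambda_i+\lambda_k)+1/\lambda_j<r^2$. The terms $\int U_i'U_j''U_k''$ are symmetric. In case (A), let $s<r$ bound these reduced ranges and all non-maximal ranges.

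In both cases the middle term of (4) therefore lies between $2V(\ell)-Ce^{-(\ell-\ell_0)^2/2s^2}$ and $W(\ell)$. The lower bound is at least $V(\ell)$ when

$$\frac{(\ell-\ell_0)^2}{2s^2}-\frac{(\ell+\ell_0)^2}{2r^2}\ge\log\frac C\varepsilon.$$

Since $s<r$, this gives (4) and (5). ∎

Below we also require $L$ to exceed several constants, which does not affect (5). In particular, we require $W(\ell+2L)\le V(\ell)$ for all $\ell\ge0$.

### B. The cost of one stripe

A train is *admissible* if it starts in phase $1$, ends in phase $0$, and its centers are positive and satisfy $|\vartheta(x_k)-\theta^\star|\le\eta_0$.

**Lemma 5.** *Let $n$ be large and let the activators use an admissible train. If the train equals $p$ on $[z-R,z+R]$, then every agent strictly prefers $p$ at $z$, whatever the inhibitors do. In particular, the inhibitors' best responses form a completion.*

*Proof:* For $|\vartheta(z)-\theta^\star|\le2\eta_0$, use Lemmas 1 and 2.

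For smaller $z$, let $G$ be the event that $\Theta>\theta^\star$ or that some opponent has $Z_j\ge x_1-D$. The gain is at least $c$ off $G$, and at least $-C(1+\Theta)$ on $G$. By Lemma 1, $\mathbf E[(1+\Theta)\mathbf 1_G\mid Z_i=z]$ is increasing in $z$ and is $o(1)$ at $\vartheta(z)=\theta^\star-2\eta_0$. So the expected gain is positive.

For larger $z$, the gain is at most $-c$ off the mirror event and at most $C$ on it, and the same argument applies. ∎

Given $\eta\in(0,1)$, we reward each of the $K$ walls by slightly more than its minimal loss:

$$\mathcal F_n(a)=\bar{\mathcal E}_n(a)-(\tau+\eta)K.$$

Suppose that $a^-$ is obtained from an admissible train $a$ by deleting two consecutive walls $w^1,w^2$ and filling in the surrounding phase. We use the following notation.

- The distance between the two centers is $\ell$, and the neighboring gaps have lengths $\ell',\ell''\in[L,\infty]$.
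- The excess losses are $e_k=\bar{\mathcal E}(w^k)-\tau\ge0$.
- The value of $\vartheta$ at the first center is $\theta$. We put $\chi=\theta-\theta^\star$ if the deleted stripe has phase $1$, and $\chi=\theta^\star-\theta$ otherwise.

**Lemma 6.** *As $n\to\infty$, uniformly for bounded $\ell$,*

$$\frac{\mathcal F_n(a)-\mathcal F_n(a^-)}{\rho(\theta)}=e_1+e_2+X+\chi S-2\eta+o(1),\tag{6}$$

*where $V(\ell)\le X\le W(\ell)+W(\ell')+W(\ell'')$ and $c\ell\le S\le C\ell$.*

*Proof:* Take completions of $a$ and $a^-$ that agree at distances greater than $D+R$ from the deleted stripe. They differ on a bounded interval. Change one agent at a time, and apply (3), Lemma 1 and the analogue of (3) in the limit game. This gives

$$\frac{\mathcal E_n(a)-\mathcal E_n(a^-)}{\rho(\theta)}=-\int\big[\Phi(A,\theta)-\Phi(A^-,\theta)\big]+o(1).$$

All components of $A-A^-$ have the same sign, and $\int|A_i-A_i^-|\in[\ell-2D,\ell+2D]$ for activators. By the bounds on $\partial u_i/\partial\theta$, the right side equals

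$$\mathcal E(a)-\mathcal E(a^-)+\chi S_0+o(1),\qquad c\ell\le S_0\le C\ell,$$

where $S_0$ does not depend on the completions.

Cut $a$ successively in the gaps $\ell'$, $\ell$ and $\ell''$, and cut $a^-$ in the merged gap, omitting cuts in infinite gaps. The outer pieces cancel. The cut of $a^-$, if present, contributes between $0$ and $W(\ell'+2L)\le V(\ell')$. So Lemma 4 gives

$$\mathcal E(a)-\mathcal E(a^-)=\mathcal E(w^1)+\mathcal E(w^2)+X,$$

with $X$ in the stated range.

To bound $\bar{\mathcal E}_n(a)-\bar{\mathcal E}_n(a^-)$ from above, complete $a$ optimally and use $\mathcal E(w^k)\le\bar{\mathcal E}(w^k)$. To bound it from below, complete $a^-$ optimally, and complete the two walls so that $\mathcal E(w^k)=\bar{\mathcal E}(w^k)$. These choices are completions by Lemmas 2 and 5.

Finally, $\rho$ is locally Lipschitz, so $2(\tau+\eta)/\rho(\theta)=2\tau+2\eta+O(|\chi|)$. For large $L$, the last term is absorbed into $\chi S_0$. ∎

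### C. Existence of Nash equilibria

**Proposition 1.** *Assume (A) or (B). There is a constant $c_0>0$ such that, for $0<\eta\le c_0V(L+2D)$, there is a sequence of $\eta$-close BNE that is striped on $[\theta^\star-\eta',\theta^\star+\eta']$, where*

$$\eta'=\frac{c\,\eta}{\sqrt{\log(1/\eta)}}.$$

*If there are no inhibitors, the BNE can be taken pure.*

*Proof:* Choose $\Lambda=C\sqrt{\log(1/\eta)}$ so that $\Lambda\ge L$ and $W(\Lambda)\le\eta/6$.

Let $a$ minimize $\mathcal F_n$ over admissible trains. A minimizer exists: for fixed $n$ the number $K$ is bounded, the centers and profiles range over compact sets, and $\bar{\mathcal E}_n$ is weak-* lower semicontinuous. We show that $a$ is striped and that, after recentering, the constraints defining a train do not bind.

*Step 1: Gaps are not long.* Suppose that an interval of length $3\Lambda$ in the admissible window has no center in its interior. Insert two walls with $e_1+e_2\le\eta/2$ at its trisection points. Then $X\le\eta/2$ in (6). If $\chi\le\eta'$, with the constant in $\eta'$ small, then also $\chi S\le\eta/2$. The insertion would then lower $\mathcal F_n$.

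Hence no such interval lies in a gap of phase $1$ and in $\{\vartheta\ge\theta^\star-\eta'\}$. Likewise, none lies in a gap of phase $0$ and in $\{\vartheta\le\theta^\star+\eta'\}$.

*Step 2: Walls are nearly optimal, confined and separated.* Consider a center with $\vartheta(x_k)\ge\theta^\star$. The train ends in phase $0$, so by Step 1 the adjacent gap of phase $1$ has length less than $3\Lambda$. If $\vartheta(x_k)<\theta^\star$, the same holds for the adjacent gap of phase $0$. In both cases this stripe has $\chi=|\vartheta(x_k)-\theta^\star|+o(1)$.

Deleting a stripe cannot lower $\mathcal F_n$. By (6), every stripe of length $\ell\le3\Lambda$ therefore satisfies

$$e_1+e_2+V(\ell)+\chi S\le2\eta+o(1).\tag{7}$$

Applying (7) to the stripe just found shows that, for large $L$ and small $c_0$, every wall has excess loss at most $3\eta\le\beta$ and

$$|\vartheta(x_k)-\theta^\star|\le C\eta/L\le\eta/2\le\eta_0/2.\tag{8}$$

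Now suppose that some gap has length $\ell\le L+2D$. Then $|\chi|S\le C\eta$ by (8), and (7) gives $V(L+2D)\le C\eta$. This is false for small $c_0$. So all gaps are longer than $L+2D$.

*Step 3: Agents in the free zones best respond.* This step applies to any minimizer. Fix its centers. The trains with these centers, and their completions $\nu$, form weak-* compact convex sets. Write

$$\mathcal E_n(a,\nu)=\mathcal E_n(a,0)+\mathcal B(a,\nu),$$

where $\mathcal B$ is affine in each argument. Let $\mathcal L(a')$ be the derivative of $\mathcal E_n(\cdot,0)$ at $a$ in the direction $a'-a$.

Since $\max_\nu\mathcal B(\cdot,\nu)$ is convex, comparing $a$ with $a+t(a'-a)$ as $t\downarrow0$ shows that $a$ minimizes

$$a'\mapsto\max_\nu\,[\mathcal L(a')+\mathcal B(a',\nu)].$$

A function on a product of compact convex sets that is affine and continuous in each argument has a saddle point [19]. So there is $\nu^\star$ such that $(a,\nu^\star)$ is a saddle point of the bracket. By (3) and Lemma 5, $\nu^\star$ is a best response of the inhibitors. By (3) again, the activators best respond to $(a,\nu^\star)$ almost everywhere in the free zones.

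*Step 4: Recentering.* By Step 2, Lemma 3 applies to the $k$-th wall and gives a point $\hat x_k$ in its free zone. Take $z$ in this zone with $|z-\hat x_k|\ge D_0+R$. Against the $k$-th wall alone, Lemma 2 says that every activator at $z$ prefers the phase on its side of $\hat x_k$, with margin $\delta$.

For large $L$ the other walls change the gain by less than $\delta/2$. By Lemma 1 the preference is therefore strict in the Poisson game, and by Step 3 the profile follows it.

Thus $a$ equals the local phase almost everywhere at distances at least $D_0+R$ from the points $\hat x_k$. By Step 2, it is an admissible train with centers $\hat x_k$, and it is still a minimizer. Apply Step 3 with these new centers. All inhibitors best respond, and so do the activators in the new free zones. At any other $z$, the profile equals a phase on $[z-R,z+R]$, because $D=D_0+2R+1$. There the activators best respond by Lemma 5.

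We have obtained a BNE. By Lemma 5, it is $\eta$-close because of (8), and striped because of Step 1.

If there are no inhibitors, $\mathcal E_n$ is affine in the activation probability at each count. Round the fractional probabilities one at a time without raising $\mathcal E_n$. This changes the profile only within distance $D_0+R+o(1)$ of the new centers. The result is a pure minimizer, which is a BNE by Step 3 and Lemma 5. ∎

Case (A) of Proposition 1 gives our first main result. It places no restriction on the strength of the substitution.

**Theorem 1.** *Consider a potential game with a collective switch (Model A). Suppose that every pair of agents of maximal range satisfies $\partial^2\Phi/\partial a_i\partial a_j<0$ at $(\mathbf 0,\theta^\star)$ and at $(\mathbf 1,\theta^\star)$. Then the game has Turing patterns in pure policies, and limit uniqueness fails.*

### D. Example: single crossing is not enough

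Take four identical agents. When $0,1,2,3$ opponents are active, let the gain be

$$1-\theta,\qquad 3(2-\theta),\qquad 3(4-\theta),\qquad 5-\theta.$$

The gain decreases in $\theta$, and each action is dominant on a range of states. For every $\theta$, the gain changes sign at most once as more opponents activate, and then from negative to positive. This is the action single crossing property of [3].

At $\theta^\star=3$ the gains are $-2,-3,3,2$. The potential with $0,\dots,4$ active agents is $0,-2,-5,-2,0$, so (1) holds. Both second derivatives in Theorem 1 equal $-1$. The game therefore has Turing patterns for every choice of rates, including equal ones.

## V. Limit Uniqueness with Linear Payoffs

We now work in Model B with small $\varepsilon\ge0$. Linear games in Model A with $J\ge0$ are included as the case $\varepsilon=0$, $\mathcal I=\emptyset$.

An *equilibrium of the limit game* is a profile with $a_i=1$ almost everywhere on $\{\Delta_i^\theta>0\}$ and $a_i=0$ almost everywhere on $\{\Delta_i^\theta<0\}$. It is an *exit from phase $p$* if $a=p$ on $(-\infty,0)$ and $(2p-1)\Delta_i^\theta(0)\le0$ for some $i$.

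We use two elementary facts.

- *Compactness.* The gains are uniformly Lipschitz in $z$ and weak-* continuous in $a$. So a sequence of equilibria with convergent $(\varepsilon,\theta)$ has a subsequence converging weak-* to an equilibrium, and the gains converge locally uniformly.
- *Symmetry.* Replacing $(a,\theta)$ by $(\mathbf 1-a,2\theta^\star-\theta)$ gives a limit game of the same form, with the same $J$ and $\theta^\star$, and with a collective switch at $\varepsilon=0$. Only $b_i$ and $q_j$ change, and the sign of $b_i$ is not used after Lemma 7.

**Lemma 7.** *We have $\omega<\infty$. If $\omega>\eta>0$, the limit game has an exit from phase $1$ at some $\theta\in(0,\theta^\star-\eta]$, or an exit from phase $0$ at some $\theta\in[\theta^\star+\eta,C]$.*

*Proof:* Let $b_-=\min_ib_i$. By Lemma 1, for large $n$ activation is strictly dominant for activators with estimates below $b_-/2$. In any BNE it is then strictly optimal for inhibitors with estimates below $b_-/4$. In the same way, all agents strictly prefer not to activate at estimates above some $C$. So $\omega<\infty$.

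Suppose that for infinitely many $n$ some BNE violates $\eta$-closeness on the low side. Let $z_n$ be the first point at which some expected gain is nonpositive. Along a subsequence, $\vartheta(z_n)\to\theta\in[b_-/4,\theta^\star-\eta]$, and the profiles translated by $z_n$ converge weak-*. By Lemma 1 their gains converge locally uniformly. The limit is thus an exit from phase $1$. A violation on the high side is treated in the same way, after reflecting $z$. ∎

### A. A converse to the selection theorem

**Lemma 8.** *Let $\varepsilon=0$, and let $a$ be an exit from phase $1$ at $\theta\le\theta^\star$. Then $\theta=\theta^\star$, and all gains are negative on some half-line $[z_0,\infty)$.*

*Proof:* For $i\in\mathcal A$ let $y_i=\inf\{z\ge0:\Delta_i^\theta(z)\le0\}$, and let $\mathcal S=\{i\in\mathcal A:y_i<\infty\}$. If $\mathcal S$ were empty, all activators would be active everywhere and every gain would be positive at $0$. So $\mathcal S\ne\emptyset$.

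Since $a_j\ge\mathbf 1_{(-\infty,y_j)}$, each $i\in\mathcal S$ satisfies

$$0\ge\Delta_i^\theta(y_i)\ge b_i-\theta+\sum_{j\in\mathcal A}P_{ij}\int_{-\infty}^{y_j-y_i}g_{ij}.\tag{9}$$

For $i,j\in\mathcal S$, the integrals for $(i,j)$ and $(j,i)$ add up to $1$. For $j\notin\mathcal S$, the integral is $1$. Summing (9) over $\mathcal S$ gives

$$0\ge\Phi(\mathbf 1,\theta)-\Phi(\mathbf 1_{\mathcal A\setminus\mathcal S},\theta)=|\mathcal S|(\theta^\star-\theta)-\Phi(\mathbf 1_{\mathcal A\setminus\mathcal S},\theta^\star).$$

By (1), this forces $\theta=\theta^\star$, $\mathcal S=\mathcal A$, and equality throughout (9).

Condition (1) also implies that every activator $j$ has some $P_{ij}>0$. Equality in (9) therefore gives $a_j=\mathbf 1_{(-\infty,y_j)}$ almost everywhere. So every gain tends to $u_i(\mathbf 0,\theta^\star)<0$ as $z\to\infty$. ∎

**Theorem 2.** *Consider the linear game (2), with $b_i>0$, $J$ symmetric, and a collective switch. Limit uniqueness holds for every choice of rates if and only if $J_{ij}\ge0$ for all $i,j$. If some $J_{ij}<0$, the game has Turing patterns for rates arbitrarily close to equal.*

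*Proof:* If $J\ge0$, Lemmas 7 and 8 and the symmetry give $\omega=0$. This direction is the Poisson version of the result in [2].

If $J_{ij}<0$, give every other agent a rate larger than both $\lambda_i$ and $\lambda_j$. Then $\{i,j\}$ is the only pair of maximal range, and Theorem 1 applies. ∎

### B. Weak inhibition

**Proposition 2.** *Let $\varepsilon_m\to0$. Let $a^m$ be exits from phase $1$ at a bounded sequence of states $\theta_m<\theta^\star(\varepsilon_m)$. Along a subsequence, there are $H$ and finite $\ell_m\to\infty$ such that*

$$\theta^\star(\varepsilon_m)-\theta_m\le C\varepsilon_me^{-(\ell_m-H)^2/2r^2}-c\,e^{-(\ell_m+H)^2/2s^2}.\tag{10}$$

*Proof:* Pass to a convergent subsequence. Lemma 8 applies to the limit, so $\theta_m\to\theta^\star(0)$, and it provides a point $z_0>0$. Let $\ell_m\in(z_0,\infty]$ be the first point after $z_0$ at which some gain against $a^m$ is nonnegative. Locally uniform convergence gives $\ell_m\to\infty$.

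Drop the index $m$ and write $a=w+v$, where $w=a\mathbf 1_{(-\infty,z_0)}$ and $v=a\mathbf 1_{[\ell,\infty)}$.

Each gain $\Delta_i$ is smooth, and its derivative vanishes almost everywhere on its zero set. The equilibrium condition thus gives $w_i\Delta_i'=(\max\{\Delta_i,0\})'$ almost everywhere on $(-\infty,z_0)$. Since $\Delta_i(-\infty)=u_i(\mathbf 1,\theta)>0>\Delta_i(z_0)$,

$$\int w_i\Delta_i'=-u_i(\mathbf 1,\theta).$$

Multiply by $\kappa_i$ and sum over all agents, using $\kappa_i\Delta_i'=\sum_jJ_{ij}(g_{ij}*a_j)'$:

$$\sum_{i,j}J_{ij}\int w_i\,(g_{ij}*a_j)'=-\Phi(\mathbf 1,\theta)-\tfrac12\sum_{i,j}J_{ij}.$$

Next we have

$$\int w_i(g_{ij}*w_j)'+\int w_j(g_{ij}*w_i)'=-1.$$

This holds when $w_i=w_j=\mathbf 1_{(-\infty,0)}$, and compactly supported changes cancel because $g_{ij}'$ is odd. Since $J$ is symmetric and $\Phi(\mathbf 1,\theta)=|\mathcal A|(\theta^\star-\theta)$, we obtain the exact identity

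$$|\mathcal A|(\theta^\star-\theta)=\sum_{i,j}(\varepsilon Q_{ij}-P_{ij})\int w_i\,(g_{ij}*v_j)'.\tag{11}$$

The left side is positive, so $v\ne0$ and $\ell<\infty$. The function $g_{ij}*v_j$ is increasing on $(-\infty,\ell]$, and $\mathbf 1_{(-\infty,0)}\le w_i\le\mathbf 1_{(-\infty,z_0)}$. Therefore

$$(g_{ij}*v_j)(0)\le\int w_i\,(g_{ij}*v_j)'\le(g_{ij}*v_j)(z_0)\le e^{-(\ell-z_0)^2/2\sigma_{ij}^2}.\tag{12}$$

It remains to bound $v$ from below. Along a further subsequence, $a^m(\ell_m+\cdot)$ converges to an exit from phase $0$ at $\varepsilon=0$ and $\theta=\theta^\star(0)$. By Lemma 8 and the symmetry, all its gains are positive on some $[z_1,\infty)$ with $z_1>0$. So $v=\mathbf 1$ on $[\ell+z_1,\ell+z_1+1]$ for large $m$.

In (11), apply the upper bound of (12) to the inhibitory links and the lower bound to one link of $P$ of range $s$. Discard the other links of $P$. This gives (10) with $H=\max\{z_0,z_1+1\}$. ∎

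**Theorem 3.** *In Model B, fix all data except $\varepsilon$. For all sufficiently small $\varepsilon>0$:*

1. *If $r<s$, limit uniqueness holds.*
2. *If $r>s$, the game has Turing patterns, possibly in randomized policies, and $\omega=\varepsilon^{\,r^2/(r^2-s^2)+o(1)}$ as $\varepsilon\to0$.*
3. *If $r=s$, then $\omega=O(\varepsilon^k)$ for every $k$.*

*Proof:* Take any sequence $\varepsilon_m\to0$ along which $\omega>0$. By Lemma 7, the symmetry and Proposition 2, $\omega/2$ is at most the right side of (10) along a subsequence. That side is then positive, which forces

$$\frac{(\ell_m+H)^2}{2s^2}-\frac{(\ell_m-H)^2}{2r^2}\ge\log(1/\varepsilon_m)-C.$$

If $r<s$, the left side tends to $-\infty$. So no such sequence exists, which proves part 1.

If $r=s$, then $\ell_m$ is at least a fixed multiple of $\log(1/\varepsilon_m)$. The first term of (10) then decays faster than any power of $\varepsilon_m$.

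If $r>s$, then $\ell_m^2\ge(2-o(1))\log(1/\varepsilon_m)/(s^{-2}-r^{-2})$. The first term of (10) is then at most $\varepsilon_m^{\,r^2/(r^2-s^2)-o(1)}$.

The sequence was arbitrary, so this proves part 3 and the upper bound in part 2.

Proposition 1 gives the Turing patterns in part 2. Take $\eta=c_0V(L+2D)$ there. By (5),

$$\omega\ge\eta'=\varepsilon^{\,1+s^2/(r^2-s^2)+o(1)},$$

which is the matching lower bound. ∎

We finally specialize to the two-type population proposed in [4].

**Corollary 1 (The role of the rates).** *Let at least two activators sense at rate $\lambda_A$, and at least one inhibitor at rate $\lambda_I$. Let their gains be, respectively,*

$$b+\sum_{k\in\mathcal A\setminus\{i\}}a_k-\varepsilon\sum_{j\in\mathcal I}a_j-\theta\qquad\text{and}\qquad\frac1{|\mathcal A|}\sum_{k\in\mathcal A}a_k-q,$$

*with $b>0$, $0<q<1$ and $\varepsilon>0$ sufficiently small. If $\lambda_I>\lambda_A$, limit uniqueness holds. If $\lambda_I<\lambda_A$, the game has Turing patterns, and*

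$$\omega=\varepsilon^{\frac{\lambda_A+\lambda_I}{\lambda_A-\lambda_I}+o(1)}.$$

*Proof:* Apply Theorem 3 with $s^2=2/\lambda_A$ and $r^2=1/\lambda_A+1/\lambda_I$. ∎

**Remark 2 (Gaussian observations).** All results also hold when the estimate of agent $i$ is $Y_i=\Theta+\xi_i/\sqrt n$, with independent $\xi_i\sim\mathcal N(0,1/\lambda_i)$. Put $Z_i=\sqrt nY_i$, $\vartheta(z)=z/\sqrt n$ and $\rho=f$. Lemma 1 then holds by the same Bayes computation, with an exactly Gaussian likelihood. The only other use of the Poisson law was the rounding at the end of Proposition 1. It is now unnecessary, because each expected gain is real analytic and not identically zero, so it vanishes only on a null set.

## VI. Conclusions and Future Work

For games with a collective switch, we have shown that limit uniqueness can be destroyed by arbitrarily weak inhibition. With linear symmetric interactions, only complementarity guarantees it at all sensing rates. With weak inhibition, the sign of the noisiest link decides the outcome. For quorum sensing, the model predicts that a weak inhibitor with a poor sensor can keep a colony from coordinating on a whole interval of states, while an equally weak inhibitor with a good sensor cannot.

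Several questions remain open. We have not decided whether limit uniqueness holds when $r=s$. We have not treated strong inhibitors of the second type, or switches that involve only part of the population. It would also be useful to know which learning dynamics lead to the striped equilibria.

## Appendix A: Proof of Lemma 1

Let $k=\lfloor\lambda_iz^2/4\rfloor$ be the count at $z$. Let $\Gamma$ be a Gamma variable with shape $k+1$ and rate $n\lambda_i$. It has mean $\theta+O(1/n)$ and variance $O(1/n)$. By Bayes' rule,

$$\mathbf P(Y_i=k)=\frac{\mathbf Ef(\Gamma)}{n\lambda_i},\qquad\mathbf E\big[|\Theta-\theta|\mid Y_i=k\big]=\frac{\mathbf E[|\Gamma-\theta|f(\Gamma)]}{\mathbf Ef(\Gamma)}.$$

Since $f$ is bounded, positive and continuous, the second quantity tends to zero. Moreover,

$$m_i^n(z)=\sqrt n\,\frac{\lambda_iz}2\,\mathbf P(Y_i=k)=\rho(\theta)+o(1).$$

The variable $T=2\sqrt{n\Theta}$ has density $\rho(\vartheta(t))/\sqrt n$. Given $T=t$, the density of $Z_i$ at $z$ is

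$$\frac{\lambda_iz}2\,e^{-\mu}\frac{\mu^k}{k!},\qquad\mu=\frac{\lambda_it^2}4.$$

By Stirling's formula, this equals $g_i(z-t)+o(1)$ as $z\to\infty$ with $z-t$ bounded.

Take any sequence $z=z_n$ in the stated range. By Bayes' rule, the density of $\big(T-z,(Z_j-T)_{j\ne i}\big)$ given $Z_i=z$ converges pointwise to the product of the densities $g_j$. By Scheffé's lemma, the laws converge in total variation. This gives tightness. Since $u_i$ is Lipschitz in $\theta$, it also gives convergence of the gains, uniformly in $a$.

The last assertion follows from the monotone likelihood ratio property of the Poisson family and conditional independence. ∎

## Appendix B: Proof of Lemma 3

Let $h(t)=\min_p\max_{i\in\mathcal A}|A_i(t)-p|$. This function is $C$-Lipschitz, so

$$\int_{t-1}^{t+1}h\ge c\,h(t)^2.\tag{13}$$

*Step 1: A formula for $\bar{\mathcal E}$.* For $j\in\mathcal I$ and $x\in[0,1]^{\mathcal A}$, put $\bar x_j=d_j^{-1}\sum_iQ_{ij}x_i$ and

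$$\Psi(x)=-\Phi((x,\mathbf 0),\theta^\star)+\varepsilon\sum_{j\in\mathcal I}d_j(1-q_j)\bar x_j.$$

Sums over $\mathcal I$ are empty in Model A. Then

$$-\Phi(A,\theta^\star)=\Psi(A_{\mathcal A})+\varepsilon\sum_{j\in\mathcal I}d_j\big[A_j(\bar A_j-q_j)-(1-q_j)\bar A_j\big].$$

Let $B_j=g_j*\bar A_j$. For a settled profile, $a_j$ and $\bar A_j$ differ from the same step function by integrable functions. Since $g_j$ is even, the bracket has the same integral as $a_j(B_j-q_j)-(1-q_j)B_j$. Maximizing pointwise over $a_j$ gives

$$\bar{\mathcal E}(a)=\int\Big[\Psi(A_{\mathcal A})-\varepsilon\sum_{j\in\mathcal I}d_j\min\{(1-q_j)B_j,\;q_j(1-B_j)\}\Big].\tag{14}$$

*Step 2: Coercivity.* The function $\Psi$ is affine in each coordinate and vanishes at both phases. By (1), it is at least $c$ at the other vertices. So $\Psi(x)$ is at least $c$ times the probability that independent Bernoulli variables with means $x_i$ are not all equal. This probability is at least $\max_ix_i\,(1-\min_ix_i)$, and hence $\Psi(A_{\mathcal A})\ge ch$.

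The minimum in (14) is at most

$$B_j(t)(1-B_j(t))=\mathbf E\big[\bar A_j(t+\xi)(1-\bar A_j(t+\xi'))\big],$$

where $\xi,\xi'$ are independent with density $g_j$. For any $t,t'$,

$$\bar A_j(t)(1-\bar A_j(t'))\le h(t)+h(t')+C\int_{\min(t,t')-1}^{\max(t,t')+1}h.$$

Indeed, if $h<1/4$ between $t$ and $t'$, both points are near the same phase and the first two terms suffice. Otherwise (13) applies. Integrating gives $\int B_j(1-B_j)\le C\int h$. In Model A, and in Model B for small $\varepsilon$, we conclude that

$$\bar{\mathcal E}(a)\ge c\int h.\tag{15}$$

Thus $\tau_D\ge0$. The step profile shows that $\tau_D\le C$.

*Step 3: Splitting a thick wall.* Let $a$ be a $D$-wall with $\bar{\mathcal E}(a)\le\tau_D+1$. For an activator $i$, the values $A_i(\pm D)$ lie weakly on opposite sides of $1/2$. Choose $\hat x\in[-D,D]$ with $A_i(\hat x)=1/2$.

Suppose that $h(y)\ge\delta$ at some $y$ with $|y-\hat x|\ge D_0$. Such a point lies within distance $C$ of $[-D,D]$. Fix a small $\delta'$ and a large $M$. By (13) and (15), the set $\{h\ge\delta'\}$ is covered by $C/\delta'^2$ unit intervals.

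If $D_0$ is large in terms of $\delta'$ and $M$, there is thus an interval $[x-M,x+M]$ between $\hat x$ and $y$ on which $A_{\mathcal A}$ is within $\delta'$ of a single phase $p$. For large $M$ we have $x\in[-D,D]$.

Let $a'$ equal $a$ to the left of $x$ and $p$ to its right. Let $a''$ equal $p$ to the left and $a$ to the right. One of these is a $D$-wall. The other has $h\ge\delta/2$ at $\hat x$ or at $y$, provided $M$ is large. By (13) and (15),

$$\bar{\mathcal E}(a')+\bar{\mathcal E}(a'')\ge\tau_D+c\delta^2.$$

The integrand of (14) is a Lipschitz function $\phi$ of $F=(A_{\mathcal A},B)$ that vanishes at $F=p$. Since $F-p=(F'-p)+(F''-p)$,

$$|\phi(F)-\phi(F')-\phi(F'')|\le C\min\{|F'-p|,|F''-p|\}.$$

Integrate, using the first entry of the minimum to the right of $x$ and the second to its left:

$$|\bar{\mathcal E}(a)-\bar{\mathcal E}(a')-\bar{\mathcal E}(a'')|\le C\sum_{i\in\mathcal A}\int|a_i(z)-p|\,e^{-c(z-x)^2}dz\le C(\delta'+e^{-cM^2}).$$

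The last step uses $\int_z^{z+1}|a_i-p|\le C|A_i(z)-p|$, which holds because $a_i-p$ has one sign.

Choose $\delta'$ and $M$ so that this error is less than half of the excess $c\delta^2$ above. Then $\bar{\mathcal E}(a)>\tau_D+\beta$ for a constant $\beta\in(0,1)$.

Consequently, a wall with $\bar{\mathcal E}\le\tau_D+\beta$ has $h<\delta<1/4$ on both half-lines $|t-\hat x|\ge D_0$. By continuity, on each of them $A_{\mathcal A}$ is within $\delta$ of the phase at the corresponding infinity. ∎
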